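# How Far Ahead Can Least Squares Be Normalized?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequentially normalized least squares (SNLS) model avoids an infinite normalizing integral by normalizing over one observation at a time. We ask how many observations can be normalized at once. With non-random regressors there is no limit. For autoregressive (AR) models of order $k$, with unrestricted coefficients and unknown variance, there is a limit, and we find it exactly. After any non-degenerate sample of size $t$, the usual least squares can be normalized over $h$ further observations if and only if $h\le t$. For the sequentially minimized squares of SNLS, the last horizon is an explicit number asymptotic to $t/(4k)$. The latter result rests on a sharp inequality: given the initial sample, the usual sum of squares is at most a constant times the $(2k+1)$th power of the sequential one. For stationary Gaussian AR data, the conditional minimax regret is $\frac{k+1}{2}\ln(1+h/t)+o_P(1)$ uniformly in $h\le t$, although it is infinite at $h=t+1$. Over the same range, SNLS approaches the minimax density in total variation.

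*Key words:* time series, sequentially normalized least squares, normalized maximum likelihood, minimax regret, recursive residuals

## 1 Introduction

Our subject is the normalization of sums of squares arising from the equations

$$y_i=\beta'\bar x_i+\epsilon_i,\qquad i=1,2,\ldots,\tag{1}$$

where $\beta\in\mathbb R^k$, $k\ge 1$, and the $\epsilon_i$ are modeled as independent normal variables with mean zero and unknown variance $\sigma^2$. The regressors may be non-random. Our main interest is in AR models, where $\bar x_i=(y_{i-1},\ldots,y_{i-k})'$ and the initial vector $\bar x_1$ is given.

Let $G_i=\sum_{j\le i}\bar x_j\bar x_j'$, and let $m$ be the first index at which this matrix is nonsingular. For $i\ge m$, let $b_i$ be the least squares estimate from $y^i=y_1,\ldots,y_i$. Rissanen, Roos and Myllymäki [15] compare three sums of squares:

$$\mathrm{PLS}_n=\sum_{i=m+1}^n e_i^2,\qquad e_i=y_i-b_{i-1}'\bar x_i,\tag{2}$$

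$$S_n=\sum_{i=1}^n(y_i-b_n'\bar x_i)^2,\tag{3}$$

$$\hat S_n=\sum_{i=m+1}^n\hat e_i^2,\qquad \hat e_i=y_i-b_i'\bar x_i.\tag{4}$$

The first is the predictive least squares criterion, see [17]. The second determines the maximized likelihood $\ell_n=(2\pi eS_n/n)^{-n/2}$. Its integral over all samples is infinite, so the normalized maximum likelihood (NML) density [16] does not exist without a restriction. The third was introduced in [15], where it is shown that $\hat S_n\le S_n$. Normalizing $\hat S_n^{-(n-m)/2}$ over the last observation alone, and multiplying the resulting conditionals, gives the *sequentially normalized least squares* (SNLS) model. Its asymptotic code length is studied in [15], and its consistency in subset selection in [12].

Between one observation and the whole sample lie all the intermediate block lengths. Given the past $y^t$ and a horizon $h\ge1$, put $n=t+h$ and

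$$K(t,h)=\int S_n^{-n/2}\,dy_{t+1}\cdots dy_n,\qquad \hat K(t,h)=\int \hat S_n^{-(n-m)/2}\,dy_{t+1}\cdots dy_n.\tag{5}$$

We ask when these integrals are finite, and whether the longer view changes the resulting density.

The first integral normalizes the *conditional NML* density of Grünwald [5, Ch. 11], in the version called CNML-2. Its relation to one-step normalization has been studied mainly for independent observations. For exponential families, the regret of the one-step method is analyzed in [10], and the cases where the two methods coincide are characterized in [7] and, in dimension one, listed in [2]. In that theory, conditioning on a fixed initial segment usually makes the integral finite at every horizon; see [2], [6] and [9]. The closest precedent for AR models that we know of is due to Phillips [13]. He observed that the Jeffreys prior of an AR(1) model grows like $|\beta|^{n-2}$, which gives a posterior with Cauchy-like tails and sometimes a second, explosive mode. We know of no earlier determination of the horizons in (5).

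We show that in AR models no initial segment makes the integrals finite at every horizon. For each past with $t>m$ and $\hat S_t>0$,

$$K(t,h)<\infty\iff h\le t,\qquad\qquad \hat K(t,h)<\infty\iff 2\sum_{j=1}^{h-1}\min\{j,2k\}<t-m.$$

The second equivalence depends on a converse to $\hat S_n\le S_n$, namely $S_n\le C\hat S_n^{2k+1}$, where $C$ depends on the past but not on $n$.

For stationary Gaussian AR data we then show that SNLS and the conditional NML agree asymptotically, in total variation, at all horizons where the latter exists. Finally, we show that the threshold $h=t$ survives a restriction of $\beta$ to a compact convex set, if the interior of the set contains both the true model and an explosive one obtained from it by reflecting roots.

## 2 Jointly normalized least squares

Throughout, the past is *non-degenerate*, meaning that $t>m$ and $\hat S_t>0$. Write $V_i=G_i^{-1}$ and $c_i=\bar x_i'V_{i-1}\bar x_i$. For $i>m$ we have the standard recursions [14], [15], [17]:

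$$b_i=b_{i-1}+V_{i-1}\bar x_i\hat e_i,\qquad V_i=V_{i-1}-\frac{V_{i-1}\bar x_i\bar x_i'V_{i-1}}{1+c_i},\tag{6}$$

$$\hat e_i=\frac{e_i}{1+c_i},\qquad S_i=S_{i-1}+(1+c_i)\hat e_i^2,\qquad 1+c_i=\frac{\det G_i}{\det G_{i-1}}.\tag{7}$$

Put $w_i=e_i/\sqrt{1+c_i}$, so that $S_n=S_t+\sum_{i=t+1}^nw_i^2$. The maps from the future observations to each kind of residual are triangular bijections of $\mathbb R^h$, and

$$dy=de=D_n^{1/2}\,dw=D_n\,d\hat e,\qquad D_n=\prod_{i=t+1}^n(1+c_i)=\frac{\det G_n}{\det G_t}.\tag{8}$$

For $h=1$ both integrals in (5) are therefore Student integrals. The products of the one-step densities from $t+1$ to $n$ telescope to

$$\hat f=\pi^{-h/2}\,\frac{\Gamma((n-m)/2)}{\Gamma((t-m)/2)}\,\frac{\hat S_t^{(t-m)/2}}{D_n\,\hat S_n^{(n-m)/2}},\tag{9}$$

$$g=\pi^{-h/2}\,\frac{\Gamma(n/2)}{\Gamma(t/2)}\,\frac{S_t^{t/2}}{D_n^{1/2}\,S_n^{n/2}}.\tag{10}$$

Here $\hat f$ is the SNLS density of the future given $y^t$, and $g$ is its counterpart for the usual least squares.

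Two cases are settled at once. If the regressors are non-random, then $D_n$ is a constant. Both integrals in (5) are then finite for every $h$, and joint normalization returns $g$ and $\hat f$. Also, since $dy=de$, the function $\mathrm{PLS}_n^{-(n-m)/2}$ is integrable at every horizon, even in AR models.

The integral $K$ has a minimax meaning. Define

$$R(t,h)=\ln\int\frac{\ell_n}{\ell_t}\,dy=\inf_q\,\sup_{y_{t+1},\ldots,y_n}\ln\frac{\ell_n}{\ell_t\,q},\tag{11}$$

where $q$ ranges over densities of the future. The equality is Shtarkov's [16]. When $K$ is finite, the infimum is attained by the conditional NML density $f^*=S_n^{-n/2}/K(t,h)$. Otherwise every density has infinite worst-case regret. By (10) and Stirling's formula,

$$\frac{\ell_n}{\ell_t}=\frac{\omega_n}{\omega_t}\,D_n^{1/2}\,g,\qquad \omega_n=\frac{(n/2e)^{n/2}}{\Gamma(n/2)}\sim\sqrt{\frac n{4\pi}}.\tag{12}$$

## 3 AR models

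From here on $\bar x_i=(y_{i-1},\ldots,y_{i-k})'$. This section makes no probabilistic assumption on the data. Let

$$\xi_i=(y_i,\ldots,y_{i-k})',\qquad J_i=\sum_{j=1}^i\xi_j\xi_j',$$

with rows and columns numbered $0,\ldots,k$. The trailing $k\times k$ block of $J_i$ is $G_i$, and its Schur complement is $S_i$. Since $S_t\ge\hat S_t>0$, the least eigenvalue $\lambda$ of $J_t$ is positive. The letters $C$ and $c$, without subscripts, denote positive constants that may change from line to line.

The first lemma is a version of a relation known in fast adaptive filtering, which expresses $1+c_{i+1}$ through the forward and backward sums of squares; see [4].

**Lemma 1** *Let $\kappa=1+|\bar x_1|^2/\lambda$. For $i\ge t$,*

$$1+c_{i+1}\le\kappa S_i\,(J_i^{-1})_{kk}\le\kappa S_i/\lambda.\tag{13}$$

*Moreover, $V_{i+1}$ is at most the leading $k\times k$ block of $J_i^{-1}$, in the positive semidefinite order.*

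**Proof.** The leading block of $J_i$ is $A_i=G_{i+1}-\bar x_1\bar x_1'$, and $A_i\succeq\lambda I$. Hence $\det G_{i+1}\le\kappa\det A_i$. By Cramer's rule,

$$\det A_i=(J_i^{-1})_{kk}\det J_i=(J_i^{-1})_{kk}\,S_i\det G_i,$$

and (13) follows from (7). Finally, $V_{i+1}\preceq A_i^{-1}$, and the inverse of a principal block is at most the same block of the inverse. □

For general regressors there is no upper bound on $S_n$ in terms of $\hat S_n$. Indeed, by (7), a single large regressor makes $S_{t+1}$ as large as we like while $\hat e_{t+1}=1$. In an AR model a large regressor must first have appeared as a response, and this leads to a bound.

**Theorem 1** *Fix a non-degenerate past. There is a constant $C$, depending only on this past and on $k$, such that for every $n\ge t$ and every continuation,*

$$|b_{n,l}|\le C\hat S_n^{\,l}\quad(1\le l\le k),\qquad 1+c_{n+1}\le C\hat S_n^{\,2k},\qquad S_n\le C\hat S_n^{\,2k+1}.\tag{14}$$

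*For each $n\ge t+2k+1$, the exponents $2k$ and $2k+1$ cannot be lowered.*

**Proof.** Fix the continuation, and set

$$L=\sum_{i=t+1}^n\frac{S_i-S_{i-1}}{S_{i-1}},\qquad r=\frac1{2(1+L)}.$$

By (7) and (13), $L\le\kappa\hat S_n/\lambda$. Since $\hat S_n\ge\hat S_t>0$, we get $1/r\le C\hat S_n$.

We weight the lags geometrically:

$$\|b\|^2=\sum_{l=1}^kr^{2l-2}b(l)^2,\qquad \Psi_i=\sum_{l=1}^kr^{2l-2}(V_i)_{ll},\qquad \Phi_i=\sum_{l=0}^kr^{2l}(J_i^{-1})_{ll}.$$

Block inversion of $J_i$ gives

$$S_i\Phi_i=1+r^2\|b_i\|^2+r^2S_i\Psi_i.\tag{15}$$

For $i>t$, Lemma 1 and the recursions (6), (7) give, respectively,

$$\Psi_i\le\Phi_{i-1},\qquad \|b_i-b_{i-1}\|^2=(S_i-S_{i-1})(\Psi_{i-1}-\Psi_i).\tag{16}$$

Let $\Lambda=\max_{t\le i\le n}S_i\Phi_i$, so that $\Psi_i\le\Lambda/S_{i-1}$ for $t<i\le n$. For $t<j\le n$, the Cauchy–Schwarz inequality and summation by parts yield

$$\begin{aligned}\|b_j-b_t\|^2&\le L\sum_{i=t+1}^jS_{i-1}(\Psi_{i-1}-\Psi_i)\\&\le L\Big(S_t\Psi_t+\sum_{i=t+1}^{j-1}(S_i-S_{i-1})\Psi_i\Big)\le L(S_t\Psi_t+L\Lambda).\end{aligned}$$

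Also $S_j\Psi_j\le(S_j/S_{j-1})\Lambda\le(1+L)\Lambda$. Substituting in (15),

$$S_j\Phi_j\le1+2r^2\|b_t\|^2+2r^2LS_t\Psi_t+\big(2r^2L^2+r^2(1+L)\big)\Lambda\le\Lambda_0+\tfrac34\Lambda,$$

where $\Lambda_0=1+|b_t|^2+S_t\operatorname{tr}V_t$. As $S_t\Phi_t\le\Lambda_0$ too, we conclude that $\Lambda\le4\Lambda_0$.

In particular, $r^{2l}b_{n,l}^2$ and $r^{2k}S_n(J_n^{-1})_{kk}$ are at most $4\Lambda_0$. With (13), this proves the first two inequalities in (14). The third follows by applying the second to each term of $S_n=S_t+\sum_{i=t+1}^n(1+c_i)\hat e_i^2$. Sharpness is shown at the end of the next proof. □

We can now determine both horizons. Write $p_j=\min\{j,2k\}$.

**Theorem 2** *For every non-degenerate past in an AR model of order $k$, the integral $K(t,h)$ is finite if and only if $h\le t$, and $\hat K(t,h)$ is finite if and only if*

$$2\sum_{j=1}^{h-1}p_j<t-m.\tag{17}$$

The left side of (17) equals $h(h-1)$ for $h\le2k+1$, and $4kh-2k(2k+1)$ for $h\ge2k$. Thus, once $t-m>2k(2k-1)$, the sequentially minimized squares can be normalized exactly when

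$$h<\frac{t-m}{4k}+k+\frac12.$$

The horizon of the usual least squares does not depend on the order. By (11), no method of prediction has finite worst-case regret against the AR class over a period that more than doubles the sample.

**Proof (of Theorem 2).** Constants may now depend also on $h$. We prove that the volumes in $\mathbb R^h$ satisfy, as $s\to\infty$,

$$\operatorname{vol}\{S_n\le s^2\}\asymp s^{2h-1},\qquad \operatorname{vol}\{\hat S_n\le s^2\}\asymp s^{\nu},\quad \nu=\sum_{j=0}^{h-1}(2p_j+1).\tag{18}$$

Both sets are empty for small $s$, and for a positive function $S$,

$$\int S^{-d/2}\,dy=d\int_0^\infty s^{-d-1}\operatorname{vol}\{S\le s^2\}\,ds.$$

Hence (18) shows that $K$ is finite exactly when $2h-1<n$, and $\hat K$ exactly when $\nu<n-m$. These are the stated conditions.

*The usual least squares.* On $\{S_n\le s^2\}$ we have $|w|\le s$. Since $c_{t+1}$ is determined by the past, (13) gives $D_n^{1/2}\le Cs^{h-1}$. The upper bound follows from (8), as does the lower bound when $h=1$.

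For $h\ge2$, choose $\theta$ and $y_{t+1}$ in $[s,2s]$, choose $y_i-\theta y_{i-1}\in[0,s]$ for $t+1<i<n$, and put $y_n=\theta y_{n-1}$. The coefficient vector $(\theta,0,\ldots,0)'$ shows that $S_n\le Cs^2$. The permitted points $(y_{t+1},\ldots,y_{n-1},\theta)$ have volume $s^h$. Replacing $\theta$ by $y_n$ is an injective map with Jacobian $y_{n-1}\ge s^{h-1}$. This gives the lower bound, after rescaling $s$.

*The sequential squares: upper bound.* By (7) and (13), $S_i\le S_{i-1}(1+C\hat e_i^2)$. Combining this with (13) and (14), we find for $s\ge1$ that

$$\hat S_{t+j}=O(s^2)\quad\Longrightarrow\quad S_{t+j}=O(s^{2j}),\qquad 1+c_{t+j+1}=O(s^{2p_j}).\tag{19}$$

So on $\{\hat S_n\le s^2\}$ we have $|\hat e|\le s$ and $D_n\le Cs^{\nu-h}$, and (8) gives the bound.

*The sequential squares: lower bound.* Write $y_{t+j}=s^{2j-1}u_j$, and let $u_j^\circ=1^j+2^j+\cdots+k^j$. For $0\le j<h$, let $y_{t+j+1}$ range over the closed interval of half-length $\eta s^{2p_j+1}$ centered at

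$$s^{2j+1}u^\circ_{j+1}\quad\text{if }j<2k,\qquad\qquad b_{t+j}'\bar x_{t+j+1}\quad\text{if }j\ge2k.$$

The resulting set $Y$ has volume $(2\eta)^hs^\nu$. It suffices to show that $\hat S_n=O(s^2)$ on $Y$, for a small fixed $\eta>0$.

For $q\le k$ and $j\ge2q-1$, let $H_{j,q}=(u_{j-i-l})_{0\le i,l<q}$. At $u=u^\circ$ these Hankel matrices are positive definite, being moment matrices of positive measures with $k$ atoms. The sequence $u^\circ$ also satisfies a recurrence $u_j^\circ=\sum_{l=1}^k\theta^\circ_lu^\circ_{j-l}$.

We first show that $u_j\to u_j^\circ$ for $j\le h$, uniformly on $Y$, as $\eta\to0$ and $s\to\infty$. This is immediate for $j\le2k$. Suppose it holds up to some $j$ with $2k\le j<h$, and write the coefficients as $\beta(l)=s^{2l}\theta_l$. For $k<i\le j$, the residual at time $t+i$ is

$$s^{2i-1}\Big(u_i-\sum_{l=1}^k\theta_lu_{i-l}\Big).$$

The last $k$ residuals vanish at the solution $\theta^*$ of a linear system with matrix $H_{j-1,k}$, and $\theta^*\to\theta^\circ$. At $\theta^*$ the residuals up to time $t+k$ are $O(s^{2k})$, and the remaining ones are $O(s^{2(j-k)-1})$. Since $j-k\ge k$, it follows that $S_{t+j}^{1/2}=O(s^{2(j-k)})$.

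Each of the last $k$ residuals carries a factor of at least $s^{2(j-k)+1}$. The least squares solution $\hat\theta$ therefore satisfies $H_{j-1,k}(\hat\theta-\theta^*)=O(1/s)$. Hence $\hat\theta\to\theta^\circ$, and

$$s^{-(2j+1)}\,b_{t+j}'\bar x_{t+j+1}=\sum_l\hat\theta_lu_{j+1-l}\to u^\circ_{j+1}.$$

As $u_{j+1}$ is within $\eta$ of the left side, the induction is complete.

Now fix $\eta$ so small that, for all large $s$, the $u_j$ are bounded and the determinants $\det H_{j,q}$ are bounded away from zero on $Y$. For $1\le j\le h$, take $q=\min\{k,\lceil j/2\rceil\}$. The matrix $X$ with columns $\bar x_{t+2},\ldots,\bar x_{t+j+1}$ has, up to sign, the minor

$$\det(y_{t+j-i-l})_{0\le i,l<q}=s^{q(2j-2q+1)}\det H_{j,q}=s^{p_1+\cdots+p_j}\det H_{j,q}.$$

Since $G_{t+j+1}\succeq\lambda I+XX'$, the Cauchy–Binet formula gives

$$D_{t+j+1}\ge c\,s^{2(p_1+\cdots+p_j)}.\tag{20}$$

Finally we prove $\hat S_{t+j}=O(s^2)$ by induction on $j$, the case $j=0$ being trivial. Suppose it holds for $j$. Then (19) bounds each factor of $D_{t+j+1}$ from above, so (20) forces

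$$1+c_{t+j+1}\asymp s^{2p_j}.\tag{21}$$

For $j<h$ we claim that $e_{t+j+1}=O(s^{2p_j+1})$. If $j\ge2k$, this holds by construction. If $j<2k$, then $y_{t+j+1}=O(s^{2j+1})$, and it remains to bound the terms $b_{t+j,l}\,y_{t+j+1-l}$ of the prediction. Those with $l\le j$ are $O(s^{2l}s^{2(j-l)+1})$ by (14). Those with $l>j$ involve fixed past values, and are $O(s^j)$ because $\lambda|b_{t+j}|^2\le S_{t+j}=O(s^{2j})$. This proves the claim. By (7) and (21), $\hat e_{t+j+1}=O(s)$, which completes the induction and the proof of (18).

For the sharpness in Theorem 1, let $h\ge2k+1$ and take a point of $Y$ with $e_{t+2k+1}=\eta s^{4k+1}$. Then $\hat S_n=O(s^2)$, while (21) and (7) give $1+c_{n+1}\ge cs^{4k}$ and $S_n\ge cs^{4k+2}$. □

## 4 Stationary data

One might expect the regret (11) to grow large as $h$ approaches $t$. For stationary data it keeps the value usual in a regular model with $k+1$ parameters, up to and including the last finite horizon.

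**Theorem 3** *Let the past, including $\bar x_1$, come from a stationary Gaussian AR process (1), where $\sigma>0$ and $1-\sum_{l=1}^k\beta(l)z^l$ has no zeros in the closed unit disk. Then, in probability as $t\to\infty$,*

$$\max_{1\le h\le t}\Big|R(t,h)-\frac{k+1}2\ln\frac{t+h}t\Big|\to0,\tag{22}$$

$$\max_{1\le h\le t}\int|f^*-\hat f|\,dy_{t+1}\cdots dy_{t+h}\to0.\tag{23}$$

Multiple roots are allowed, and so is $\beta(k)=0$. By (23), one-step normalization already gives, asymptotically, the same distribution as the minimax solution at any horizon where that solution exists. This concerns total variation, and it does not bound the worst-case regret of SNLS.

We begin by fixing a class of pasts. Let $J=\mathbb E\xi_i\xi_i'$ and $\Sigma=\mathbb E\bar x_i\bar x_i'$. Given $A>0$, call the past *typical* if $m=k$ and

$$J_t-(t-1)J=T+E,\quad \|T\|\le A\sqrt t,\quad \|E\|\le A,\quad |\bar x_{t+1}|\le A,\quad S_t-\hat S_t\le A\ln^2t,\tag{24}$$

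where $T$ is a symmetric Toeplitz matrix and $\|\cdot\|$ now denotes the operator norm.

By taking $A$ large, this event can be given probability arbitrarily close to one for all large $t$. Indeed, the entries of $J_t$ have variance $O(t)$, and entries on the same diagonal differ by at most $2k$ products of observations. Further, (7) gives

$$S_i-\hat S_i\le S_{i-1}-\hat S_{i-1}+c_i(S_i-S_{i-1}).\tag{25}$$

Almost surely $c_i=O(i^{-1}\ln i)$ and $S_i=O(i)$, so summation by parts gives $S_t-\hat S_t=O(\ln^2t)$. It is thus enough to prove the limits along an arbitrary sequence of typical pasts. Constants now depend only on $A,k,\beta,\sigma$, and $t$ is large.

We represent a model by $a=(a_0,\ldots,a_k)'$ with $a_0>0$, meaning that the variables $a'\xi_i$, $i>t$, are independent standard normal. Let $f_a$ and $\mathbb E_a$ denote the density and the expectation of the future under this model, given the past. The true model is $a^\circ=(1,-\beta')'/\sigma$. Gaussian integration gives

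$$Z_i:=\int_{a_0>0}a_0^{i-1}e^{-a'J_ia/2}\,da=\tfrac12\,\Gamma(i/2)\,(2/S_i)^{i/2}(2\pi)^{k/2}(\det G_i)^{-1/2}.$$

Consequently (10) is a mixture:

$$g=(2\pi)^{-h/2}\frac{Z_n}{Z_t}=\int f_a\,\mu_t(a)\,da,\qquad \mu_t(a)=Z_t^{-1}a_0^{t-1}e^{-a'J_ta/2}.\tag{26}$$

Identify $a$ with the polynomial $a(z)=\sum_la_lz^l$, and write $\langle\cdot\rangle$ for the average over the unit circle. Define

$$M(a)=e^{\langle\ln|a(z)|\rangle},\qquad \rho(a)=\frac{M(a)}{a_0},\qquad F(a)=\tfrac12\langle\gamma-1-\ln\gamma\rangle,\quad \gamma=\Big|\frac{a(z)}{a^\circ(z)}\Big|^2.$$

By Jensen's formula, $1/\rho(a)$ is the product of the moduli of the zeros of $a$ in the open unit disk. Since $a'Ja=\langle\gamma\rangle$ and $M(a^\circ)=1/\sigma$, we also have

$$F(a)=\tfrac12(a'Ja-1)-\ln(\sigma M(a)).\tag{27}$$

The function $F\ge0$ vanishes whenever $|a(z)|=|a^\circ(z)|$ on the circle. Besides the true model, this includes the explosive models obtained by reflecting its roots, which are familiar from [3, Ch. 4]. The next two lemmas show that such a model is penalized by a factor $\rho^{-(t-1)}$ in $\mu_t$, and that $D_{2t}^{1/2}$ at most repays this factor.

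**Lemma 2** *For all $a$ with $a_0>0$,*

$$\rho(a)^{t-1}\mu_t(a)\le Ct^{(k+1)/2}e^{-tF(a)/2}.$$

*For each fixed such $a$, $t^{-1}\ln\mu_t(a)\to-F(a)-\ln\rho(a)$.*

**Proof.** By (24) and (27),

$$\rho(a)^{t-1}\mu_t(a)=\mu_t(a^\circ)\,e^{-(t-1)F(a)-\Delta/2},\qquad \Delta=a'(T+E)a-a^{\circ\prime}(T+E)a^\circ.$$

The elementary bound $|\gamma-1|\le C(\sqrt\phi+\phi)$, with $\phi=\gamma-1-\ln\gamma$, gives $\langle|\gamma-1|\rangle\le C(\sqrt F+F)$. It also follows that $|a|^2\le C(1+F)$. Since $T$ is Toeplitz, $a'Ta$ is the average of $|a(z)|^2$ against a trigonometric polynomial bounded by $C\sqrt t$. Hence

$$|\Delta|\le C\big(1+\sqrt{tF}+\sqrt t\,F\big)\le C+tF/2.$$

Thus $\rho^{t-1}\mu_t\le C\mu_t(a^\circ)e^{-tF/2}$.

Under $\mu_t$, the variable $a_0\sqrt{S_t}$ has the $\chi_t$ distribution, whose density is bounded uniformly in $t$. Given $a_0$, the other coordinates are normal with covariance $V_t$. Therefore $\mu_t(a^\circ)\le Ct^{(k+1)/2}$, which proves the first claim.

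Since $\rho\ge1$ and $e^{-F}$ is integrable, integration of the bound above gives $\mu_t(a^\circ)\ge c$. For fixed $a$ we have $\Delta=O(\sqrt t)$, and the second claim follows. □

The second lemma uses the classical separation of a process into explosive and non-explosive components [1], [11]. We need a form that stays uniform as $a_0\to0$.

**Lemma 3** *If $a_0>0$ and $a$ has exactly $j$ zeros in the open unit disk, counted with multiplicity, then*

$$(\mathbb E_aD_{2t})^{1/2}\le C_t(a)\,t^{-j/2}\rho(a)^{t-1},$$

*where $C_t(a)\le Ct^C(1+1/M(a))^k$. Moreover, $C_t(a)$ is bounded, uniformly in $t$, near any polynomial with no zeros on the unit circle, even one with zero constant term.*

**Proof.** Factor $a=\pm M(a)PQ$, where $P$ is monic of degree $j$ and carries the zeros inside the disk, and $Q(0)=1$. The coefficients of $P$ and $Q$ are bounded by $2^k$, and $|P(0)|=1/\rho$. Put

$$\zeta_i=\sum_{l=0}^jP_ly_{i-l},\qquad \bar v_i=(y_i,\ldots,y_{i-j+1})',\qquad \bar\zeta_i=(\zeta_i,\ldots,\zeta_{i-k+j+1})'.$$

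Empty vectors and matrices are omitted in what follows. The map $\bar x_{i+1}\mapsto(\bar v_i,\bar\zeta_i)$ is triangular with unit diagonal. For $i>t$,

$$\sum_lQ_l\zeta_{i-l}=\pm\frac{a'\xi_i}{M(a)},\qquad \bar v_{i-1}=N\bar v_i+\zeta_i\mathbf e,$$

where $\mathbf e=(0,\ldots,0,1)'$ and $N$ is the companion matrix of $P$. In particular $|\det N|=1/\rho$.

Let $N_1$ be the companion matrix of the first recursion, and set

$$B=1+\sum_{l=0}^t(l+1)\big(\|N^l\|+\|N_1^l\|\big),\qquad B_1=B\,(1+1/M(a)).$$

Both matrices have bounded entries and eigenvalues in the closed unit disk. By unitary triangularization their $l$th powers are $O((l+1)^{k-1})$, so $B\le Ct^{k+1}$. Near a polynomial without zeros on the circle, the powers decay geometrically and uniformly, and $B$ is bounded.

For $t<i<2t$, the $L^{2k}$ norms of $\zeta_i$ and $\bar\zeta_i$ under $f_a$ are at most $CB_1$. For $0\le l<t$,

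$$N^l\bar v_{t+l}=\bar v_t-\sum_{i=1}^lN^{i-1}\mathbf e\,\zeta_{t+i},\tag{28}$$

so the $L^{2k}$ norm of $N^{t-1}\bar v_{t+l}$ is at most $C\|N^{t-1-l}\|BB_1$. For the past terms we use $\sum_{i=0}^{t}|\bar x_{i+1}|^2\le Ct$ and $t\|N^{t-1}\|^2\le B^2$. It follows that

$$U_1=\sum_{i=0}^{2t-1}|N^{t-1}\bar v_i|^2,\qquad U_2=\sum_{i=0}^{2t-1}|\bar\zeta_i|^2$$

have $L^k$ norms at most $CB^4B_1^2$ and $CtB_1^2$, respectively.

Hadamard's inequality, applied to the Gram matrix of the vectors $(N^{t-1}\bar v_i,\bar\zeta_i)$, gives

$$\det G_{2t}\le\rho^{2(t-1)}U_1^jU_2^{k-j}.$$

By Hölder's inequality and $\det G_t\ge ct^k$, the claim holds with $C_t(a)=C(B^2B_1)^k$. □

**Proof (of Theorem 3).** The main step is to show that, for every neighborhood $U$ of $a^\circ$,

$$\int_{a\notin U}(\mathbb E_aD_{2t})^{1/2}\mu_t(a)\,da\to0.\tag{29}$$

By the two lemmas, the integrand is at most

$$C\,C_t(a)\,t^{(k+1-j)/2}e^{-tF(a)/2}.\tag{30}$$

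The function $F$ is continuous on $\mathbb R^{k+1}\setminus\{0\}$ and tends to infinity at zero and at infinity. It has finitely many zeros, because the identity $a(z)a(1/z)=a^\circ(z)a^\circ(1/z)$ leaves finitely many choices for the roots and the scale of $a$. Outside any neighborhood of these points, $F$ is bounded below by a positive constant. Since $1/M\le Ce^F$ by (27), and $e^{-F}$ is integrable, that region contributes an exponentially small amount to (29).

The only zeros of $F$ with no roots in the disk are $\pm a^\circ$, and $-a^\circ$ lies outside the closed half-space $a_0\ge0$. Consider a zero $a^*$ with $j\ge1$ roots in the disk. Near it, $j$ is constant and $C_t(a)$ is bounded. Write $a=PW$, with $P$ as in Lemma 3 and $\deg W\le k-j$. Let $P$ and $W$ range over small closed balls around their values at $a^*$. Their products cover a neighborhood of $a^*$, and the multiplication map has bounded Jacobian. On these balls,

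$$F(PW)=\tfrac12\langle|PW/a^\circ|^2\rangle-\ln|W(0)|+\text{const},$$

which is strongly convex in $W$, uniformly in $P$. If $\psi(P)$ is its minimum over the ball and $W_P$ the minimizer, then $F(PW)\ge\psi(P)+c|W-W_P|^2$. Also $\psi(P)>0$ for all but finitely many $P$. Integrating first over the $k+1-j$ coefficients of $W$, and then using dominated convergence, we get

$$\int_{\text{near }a^*}e^{-tF/2}\,da\le Ct^{-(k+1-j)/2}\int e^{-t\psi(P)/2}\,dP=o\big(t^{-(k+1-j)/2}\big).$$

With (30) this proves (29). Since $D_{2t}\ge1$, it also shows that $\mu_t$ concentrates at $a^\circ$.

If $U$ is small, the models in $U$ are uniformly stable. Their covariances decay geometrically, and $\bar x_{t+1}$ is bounded, so

$$\mathbb E_a\|G_n/t-(n/t)\Sigma\|\le C\big(t^{-1/2}+|a-a^\circ|\big),\qquad a\in U,\quad t\le n\le2t.$$

Lemma 3 with $j=0$ gives $\mathbb E_aD_n\le C$ on $U$, so $D_n^{1/2}$ is uniformly integrable there. Outside $U$ we use $D_n\le D_{2t}$ and (29). Letting $t\to\infty$ and then shrinking $U$, we obtain from (26) that

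$$\max_{t< n\le2t}\int\big|D_n^{1/2}-(n/t)^{k/2}\big|\,g\,dy\to0.\tag{31}$$

By (12), this proves (22), and it shows that $\int|f^*-g|\to0$ uniformly in $h\le t$.

It remains to compare $g$ with $\hat f$. Both are products of one-step conditionals $g_i$ and $\hat f_i$ that do not depend on the horizon, so it suffices to take $h=t$. These conditionals are proportional to $(1+e_i^2/v)^{-d/2}$, with

$$(v,d)=\big((1+c_i)S_{i-1},\ i\big)\qquad\text{and}\qquad(v,d)=\big((1+c_i)^2\hat S_{i-1},\ i-m\big),$$

respectively. Uniformly for $a\in U$, with $f_a$-probability tending to one, we have $\max_{t<i\le2t}|\bar x_i|^2\le C\ln t$ and $S_{2t}\le Ct$. The same therefore holds under $g$. On this event $c_i\le Ct^{-1}\ln t$, and (24), (25) give $0\le S_i-\hat S_i\le C\ln^2t$. As $S_i\ge ct$, the two values of $\ln v$ differ by $O(t^{-1}\ln^2t)$.

In this Student family, the Fisher information for $\ln v$ is at most $1/2$. The information for $d$ is $\frac14\operatorname{Var}\ln(1+e_i^2/v)=O(d^{-2})$. Bounding Hellinger distance by Fisher length, we get

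$$\delta_i:=1-\int\sqrt{g_i\hat f_i}\,dy_i=O(t^{-2}\ln^4t)$$

on the same event. Hence $\sum_{i=t+1}^{2t}\delta_i\to0$ in $g$-probability.

We finish with the usual stopping argument for Hellinger processes, cf. [8, Ch. V]. For $0<\varepsilon<1$, let $f^\varepsilon$ use $\hat f_i$ as long as $\sum_{l=t+1}^{i}\delta_l\le\varepsilon$, and $g_i$ afterwards. This is a density, because $\delta_i$ depends only on $y^{i-1}$. The function $\sqrt{gf^\varepsilon}$ is a probability density multiplied by the product of the factors $1-\delta_i$ before the switch, and that product is at least $1-\varepsilon$. Thus $\int\sqrt{gf^\varepsilon}\ge1-\varepsilon$, which gives $\int(g-f^\varepsilon)_+\le\sqrt{2\varepsilon}$. Since $f^\varepsilon=\hat f$ unless a switch occurs,

$$\tfrac12\int|g-\hat f|\le\sqrt{2\varepsilon}+\Pr\nolimits_g\Big\{\sum_i\delta_i>\varepsilon\Big\}.$$

This proves (23). □

## 5 Restricted coefficients

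The divergence in Theorem 2 involves arbitrarily large coefficients, so it is natural to try bounding them. Let $\Omega\subset\mathbb R^k$ be compact and convex. Define $S_n^\Omega$, $\ell_n^\Omega$ and $R^\Omega(t,h)$ as before, but with the sum of squares minimized over $\Omega$ only. For fixed $h$ we have $S_n^\Omega\ge c(1+\sum_{i>t}y_i^2)$, so $R^\Omega$ is always finite. The threshold can nevertheless remain in the same place.

**Theorem 4** *Under the assumptions of Theorem 3, let $\beta$ be an interior point of $\Omega$. Then (22) holds with $R^\Omega$ in place of $R$.*

*Suppose the interior of $\Omega$ also contains a vector $\beta^*$ whose polynomial is obtained from $1-\sum_l\beta(l)z^l$ by replacing zeros $z_1,\ldots,z_j$ by their reciprocals, where $j\ge1$ and this list is closed under conjugation. Put $\rho^*=|z_1\cdots z_j|>1$. Then for each fixed $\alpha>1$,*

$$R^\Omega(t,\lfloor\alpha t\rfloor)\ge\big((\alpha-1)\ln\rho^*-o_P(1)\big)\,t.$$

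**Proof.** We again work along typical pasts. For large $t$ we have $b_t\in\Omega$, and so $\ell_t^\Omega=\ell_t$. Let $\beta_a=-(a_1,\ldots,a_k)'/a_0$, and let $\tilde b$ be the restricted least squares estimate at time $n$. By convexity, for $\beta_a\in\Omega$,

$$a'J_na\ge a_0^2\big(S_n^\Omega+(\beta_a-\tilde b)'G_n(\beta_a-\tilde b)\big).$$

The Gaussian integration leading to (26) now gives $\int_{\beta_a\in\Omega}f_a\mu_t\,da\le g\,\ell_n^\Omega/\ell_n$. By (12),

$$e^{R^\Omega(t,h)}\ge\frac{\omega_n}{\omega_t}\int_{\beta_a\in\Omega}\mathbb E_a\big[D_n^{1/2}\big]\,\mu_t(a)\,da.\tag{32}$$

The range of integration contains a neighborhood of $a^\circ$. The first claim follows from (29), (31) and $R^\Omega\le R$.

For the second, put $a^*=(1,-\beta^{*\prime})'/(\sigma\rho^*)$. Then $F(a^*)=0$ and $\rho(a^*)=\rho^*$. Fix $a$ near $a^*$, allow constants to depend on it, and use the notation of Lemma 3. Let $\bar v_i^Q$ consist of the last $j$ values, at time $i$, of the filtered sequence $\sum_lQ_ly_{i-l}$. It is a linear function of $\bar x_{i+1}$, and

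$$\bar v^Q_{i-1}=N\bar v^Q_i\pm\frac{a'\xi_i}{M(a)}\,\mathbf e.$$

As in (28), $N^l\bar v^Q_{t+l}$ converges as $l\to\infty$, in every $L^p$ with $p<\infty$ and uniformly in the past, to a normal vector $Z$. Its mean is bounded. Its covariance is fixed, and is nonsingular because $\mathbf e$ is a cyclic vector of $N$. Hence, with an error tending to zero in $L^1$,

$$\big|\det(\bar v^Q_{n-1},\ldots,\bar v^Q_{n-j})\big|=\rho(a)^{h-1}\Big(\big|\det(Z,NZ,\ldots,N^{j-1}Z)\big|+o(1)\Big).$$

The determinant on the right is a nonzero polynomial in $Z$, so its expected modulus is bounded away from zero.

For large $t$ we have $G_t\succeq I$. By Cauchy–Binet, $\det G_n$ is then at least a constant times the square of the left side. As $\det G_t\le Ct^k$, we get $\mathbb E_aD_n^{1/2}\ge ct^{-k/2}\rho(a)^h$. With $h=\lfloor\alpha t\rfloor$, Lemma 2 gives

$$\liminf_{t\to\infty}\frac1t\ln\Big(\mathbb E_a\big[D_n^{1/2}\big]\mu_t(a)\Big)\ge(\alpha-1)\ln\rho(a)-F(a).$$

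The right side is continuous at $a^*$. Fatou's lemma, applied in (32) to arbitrarily small neighborhoods of $a^*$, completes the proof. □

## 6 Examples

The table gives the largest horizon at which each sum of squares can be normalized. The entries are exact values from Section 2 and Theorem 2. We take a non-degenerate past with zero initial values and $y_1\ne0$, so that $m=k+1$.

| Sum of squares | Order | $t=100$ | $t=400$ | $t=1600$ |
|---|---|---|---|---|
| $\mathrm{PLS}_n$ | any | no limit | no limit | no limit |
| $S_n$ | any | 100 | 400 | 1600 |
| $\hat S_n$ | 1 | 25 | 100 | 400 |
| $\hat S_n$ | 2 | 14 | 52 | 202 |
| $\hat S_n$ | 5 | 10 | 25 | 85 |
| $\hat S_n$ | 10 | 9 | 20 | 50 |

Theorem 4 applies even to quite small coefficient sets. Take $k=2$, $\Omega=[-1,1]^2$ and $\beta=(0.4,\,0.45)'$, with polynomial $(1-0.9z)(1+0.5z)$. Reflecting the zero $10/9$ gives $\beta^*=(11/18,\,5/9)'$, which also lies inside $\Omega$. At $h=t$ the minimax regret tends in probability to $\frac32\ln2$, whereas at $h=2t$ it is at least $(\ln\frac{10}9-o_P(1))\,t$. This lower bound requires an explosive model in $\Omega$, and does not apply to classes consisting only of stable models.
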